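# Inferring Transcription Programs from Expression Alone When Binding Affinities Are Diverse

Claude

*Autonomous unpublished manuscript*

## Abstract

A transcription program consists of hidden transcription factor (TF) doses, binding sites that respond to these doses, and a combinatorial logic at each gene. We ask when expression data determine such a program, in the dose-affinity-response model of Tanay and Shamir. We assume boundedly many regulators per gene, regular response thresholds and independent measurement noise. We also assume that affinities are random and range from never bound to always bound, that small sets of TFs attain all combinations of doses, and that each TF has a decisive effect on at least order $\log n$ of the $n$ genes.

Under these assumptions, and for any fixed accuracy, we give a polynomial algorithm that uses $O(\log n)$ expression profiles and no other data. It finds the exact number of TFs, approximates their doses and every gene's response, and reports every regulatory edge of appreciable effect and no false edge. The doses may be strongly dependent, and different TFs may have identical target sets. For binary sites the logic is arbitrary, and it is recovered exactly at every gene whose thresholds are not extreme. We show that both logarithmic requirements are necessary.

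## 1 Introduction

Expression profiles record the output of a transcription program, but hardly any of its mechanism. The active TFs[^1] are not observed, and neither are the sites they occupy or the rules by which promoters combine them. Much of the computational study of regulation rests on the hope that all of these leave a recoverable trace in the expression of many genes. In this paper we give conditions under which this hope is provably justified.

[^1]: Abbreviations: DAR, dose-affinity-response; TF, transcription factor.

Tanay and Shamir [16] proposed a model with three layers. Each TF has a dose. A monotone DAR function turns the dose and the affinity of a site into a discrete activity. An unconstrained function then turns the activities of a gene's sites into its expression level. Given the topology, the affinities and the doses, they optimized one DAR function in polynomial time and proved that optimizing all of them is NP-hard. Since doses are not measured, they estimated them from promoter motifs and improved the estimates by local search. This leaves open whether the data determine the hidden layers at all, and whether an efficient algorithm can find them.

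Existing guarantees for related models mostly tell hidden factors apart by their target sets. Network component analysis [10] treats a log-linear model whose topology is known and satisfies rank conditions, and it needs at least as many experiments as TFs. Many methods require a *pure child* or *anchor*, an observed variable with a single hidden parent [1, 13]. These include the recent method of Kim and Zhou for nonlinear, dependent factors [7]. For discrete factors, Kivva et al. [8] and Zhang, Wang and Gu [18] use the weaker *subset condition*, which says that no target set contains another. Lee and Gu [9] proved this condition necessary for identifying their model with binary factors. Lin and Xu [11] characterize identifiability of the graph in Boolean factor models with a known number of factors. In a different direction, Barin-Pacela et al. [2] identify quantized factors from an exactly known, invertibly transformed density with axis-aligned discontinuities.

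Here we show that diversity of affinities can take the place of conditions on how target sets overlap. Our main result, Theorem 1, applies to every topology with bounded in-degree in which each TF has logarithmically many decisive targets. It assumes regular DAR functions, independent noise, and lower bounds on the probability of each local combination of doses and of affinities. It then recovers the program in polynomial time from logarithmically many conditions. Thus there may be exponentially more TFs than experiments, and two correlated TFs are separated even if they regulate exactly the same genes through parity gates. We know of no earlier guarantee of this kind, even for identifiability alone.

The proof has two main steps. First, when affinities are diverse, a few targets of each TF happen to have their other sites almost always empty or almost always occupied. These genes report on a single dose. A similar emergence of approximate anchors is known for topic models [3], and random parameters are known to help in learning Boolean functions of observed inputs [6].

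The second step, and the main difficulty, is to recognize the reporters. They form nested families, as in a Guttman scale [4], but nestedness is not enough. AND genes on two TFs also contain long nested families, and these imitate a TF that does not exist. We use the fact that a response which truly depends on two TFs can be deformed so that it grows on one face and shrinks on another. If many genes share the response, then some gene realizes the deformation. A response given by one threshold of one TF has no such deformation, except at extreme doses.

We also prove that logarithmically many targets and conditions are necessary, and we relate the exponent of the running time to learning noisy parities. The results are theoretical. Our constants are large, and we make no claim about data sets of present size.

## 2 A model for hidden transcription programs

### 2.1 The topology and the DAR functions

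Fix integers $D\ge1$ and $k\ge2$ and a constant $\kappa\ge1$. There is a set $V$ of $n\ge 2$ genes and a nonempty set $T$ of TFs. Gene $g$ has a set $N(g)\subseteq T$ of at most $D$ regulators, and a pair $(t,g)$ with $t\in N(g)$ is a **site**. Activities and expression levels lie in $\mathcal C=\{0,\dots,k-1\}$.

As in [16], only the ranks of doses matter. We measure each dose by its quantile, so a condition is a point $x\in(0,1)^T$. Each site has an affinity $\alpha_{g,t}\in[0,1]$.

**Definition 1** *A **regular DAR function** has the form*
$$\delta_t(x_t,\alpha)=\#\{l\in\{1,\dots,k-1\}: x_t>\theta_{t,l}(\alpha)\},$$
*where the thresholds $\theta_{t,l}:[0,1]\to\mathbb R$ have all difference quotients in $[-\kappa,-1/\kappa]$, and*
$$\theta_{t,l+1}\ge\theta_{t,l}+1/\kappa,\qquad \theta_{t,1}(0)\ge1,\qquad\theta_{t,k-1}(1)\le0 .$$

Thus a site of affinity 0 is never active, and a site of affinity 1 is always fully active. For binary sites ($k=2$) one may take $\theta_{t,1}(\alpha)=1-\alpha$.

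Each gene has a regulation function $f_g:\mathcal C^{N(g)}\to\mathcal C$. Its **response** is
$$F_g(x)=f_g\big((\delta_t(x_t,\alpha_{g,t}))_{t\in N(g)}\big).$$

**Definition 2** *A site $(t,g)$ is **decisive** if each other site of $g$ can be fixed at activity $0$ or $k-1$ so that the resulting function $\varphi:\mathcal C\to\mathcal C$ of the activity of $(t,g)$ satisfies*
$$\varphi(\{0,\dots,l-1\})\cap\varphi(\{l,\dots,k-1\})=\emptyset$$
*for some $1\le l\le k-1$.*

For $k=2$ this says only that $f_g$ depends on the site.

### 2.2 The experiments

A **box of side $r$** is a product of intervals, each of length at least $r$. A **slab** restricts one coordinate to an interval, whose length is its width. Put $J=2D^2+D$.

The topology, the regular DAR functions, the regulation functions and the distributions below are fixed first, and all of them are unknown. We assume the following.

- **(A1) Doses.** The conditions $x^u$, $u\in U$, are independent samples from a distribution $\mu$ with uniform marginals. For every $r\le1/2$, each box of side $r$ that restricts at most $J$ coordinates has probability at least $r^\kappa$.
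- **(A2) Affinities.** The vectors $\alpha_g\in[0,1]^{N(g)}$ are independent of each other and of the conditions. For every $r\le1/2$, the vector $\alpha_g$ falls in each box of side $r$ with probability at least $r^\kappa$.
- **(A3) Noise.** Given the doses and affinities, the measured levels $e_g^u\in\mathcal C$ are independent. The law of $e_g^u$ is $Q_g(\cdot\mid F_g(x^u))$, where $Q_g(j\mid j)\ge\frac12+\varepsilon$ for all $j$.
- **(A4) Targets.** Every TF has at least $m$ decisive sites.

### 2.3 The inference problem

We wish to recover the program from the matrix $(e_g^u)$. Renaming the TFs, or reversing a dose scale together with the corresponding inputs of the regulation functions, does not change the data. A site whose thresholds are very close to 0 or 1 may have no effect in any observed condition. We therefore need one more definition.

**Definition 3** *A regulator $t$ of $g$ is **$\varepsilon$-visible** if $F_g$ takes two different constant values on two boxes of side $\varepsilon$ that differ only in coordinate $t$. A **rule** is a step function of the doses, given by a set of at most $D$ TFs (its **support**), $k-1$ thresholds for each of them, and a table of values in $\mathcal C$.*

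**Theorem 1** *There are a constant $C=C(D,k,\kappa)$ and an algorithm with the following property. Let $0<\varepsilon\le1/2$, let the DAR functions be regular, and let (A1)–(A4) hold with*
$$m\ge\varepsilon^{-C}\log n,\qquad |U|\ge\varepsilon^{-C}\log n .$$
*Given $D,k,\kappa,\varepsilon$ and the expression matrix, the algorithm runs in time $O(\varepsilon^{-C}n^{kD+2}|U|)$. With probability at least $1-1/n$ it returns exactly $|T|$ dose profiles $\hat x_t$, and for each gene a set $\hat N(g)$ and a rule $\hat F_g$. After renaming the TFs and reversing some dose scales, they satisfy:*

*(a) For every TF $t$, $|\hat x_t^u-x_t^u|\le\varepsilon$ in all but $\varepsilon|U|$ conditions.*

*(b) For every gene, $\hat N(g)\subseteq N(g)$, and $\hat N(g)$ contains all $\varepsilon$-visible regulators.*

*(c) For every gene, $\hat F_g=F_g$ outside a union of slabs of total width at most $\varepsilon$.*

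*(d) Suppose that $k=2$, that $f_g$ depends on all its inputs, and that the thresholds of $g$ lie in $[\varepsilon,1-\varepsilon]$. Then $\hat N(g)=N(g)$, the table of $\hat F_g$ is exactly $f_g$, and its thresholds are correct to within $\varepsilon$.*

### 2.4 Characteristics of the assumptions

Assumptions (A1) and (A2) bound the probabilities of boxes only from below. If a fraction $c$ of the conditions have independent uniform doses, then (A1) holds for $\kappa\ge J+\log_2(1/c)$, whatever the dependence in the other conditions. Cell types and unobserved upstream signals are therefore allowed. Similarly, (A2) holds for $\kappa\ge D+\log_2(1/c)$ if an adversary chooses all affinities and each gene then has its affinities redrawn uniformly with probability $c$. Part (c) concerns the whole dose space, so it also predicts the response to dose combinations that were never observed.

The substantial assumption is (A2). Binding strengths in yeast do vary over a wide range [15], but (A2) is an idealization. Some assumption of this kind is needed, as a program of AND genes on two independent TFs shows. If each gene has two equal thresholds, the data are those of a single TF whose dose is the quantile of $\min(x_1,x_2)$. If all thresholds exceed $1/3$, nothing can be learned about $x_1$ in the conditions with $x_2<1/3$.

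## 3 Removing the noise

Sections 3–5 prove Theorem 1. We begin by showing that reporters exist. Before we know which genes they are, we can already use them to correct the measurements of every gene.

### 3.1 Scales and notation

By decreasing $\varepsilon$ by a factor of at most two, we may assume that $1/\varepsilon$ is an integer. We use the scales
$$\varepsilon\gg\tau\gg\beta\gg w\gg\lambda\gg d\gg\eta\gg\xi\gg\rho\gg\zeta ,$$
each of which is the $R$-th power of the one before it. Here $R=R(D,k,\kappa)$ is a sufficiently large integer. Constants in $O(\cdot)$ depend only on $D,k,\kappa$ and not on $R$. Hence any such constant times one scale is smaller than any fixed power of an earlier scale. We choose $C$ so that $m,|U|\ge\zeta^{-R}\log n$.

Let $P$ be the uniform measure on the observed conditions. We identify a region of dose space with the conditions that fall in it, and write $\operatorname{dist}(A,B)=P(A\triangle B)$. A **half-space** is a set $H_t(a)=\{x:x_t>a\}$ or its complement. A **pattern** of gene $g$ is a set
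$$A_{g,\Sigma}=\{x:F_g(x)\in\Sigma\},\qquad\Sigma\subseteq\mathcal C .$$

Four steps of the proof can fail, each with probability at most $1/(4n)$: Lemmas 1 and 2, and Propositions 1 and 3. Once a step is proved, we assume that it succeeds.

**Lemma 1** *Except with probability $1/(4n)$, every box $X$ that restricts at most $J$ coordinates satisfies $|P(X)-\mu(X)|\le\zeta$. In particular, a slab of width $r$ has measure $r\pm\zeta$, and such a box of side $r\in[\xi,1/2]$ satisfies*
$$P(X)\ge r^\kappa/2. \tag{1}$$

**Proof:** Since $|T|\le Dn$, there are $(n/\zeta)^{O(1)}$ such boxes whose endpoints are multiples of $\zeta^2$. Hoeffding's inequality [5] and a union bound give error at most $\zeta/2$ for all of them. Every other box lies between two of these whose $\mu$-measures differ by $O(\zeta^2)$, because the marginals are uniform. ∎

### 3.2 Reporter genes

**Lemma 2** *Except with probability $1/(4n)$, for every TF $t$ and every $a\in[0,1]$ there are a set $\Sigma$ and at least $\zeta^{-1}\log n$ genes, called the **reporters** of $(t,a)$, such that any two of them, $g$ and $h$, satisfy*
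$$\operatorname{dist}(A_{g,\Sigma},H_t(a))=O(\zeta),\qquad P(F_g\ne F_h)=O(\zeta),\qquad\|Q_g-Q_h\|_\infty\le\zeta .$$

**Proof:** It suffices to treat multiples $a$ of $\zeta$. By the pigeonhole principle, at least $m\zeta^{k^2}/k^{k+1}$ decisive targets of $t$ have the same $\varphi$ and $l$ in Definition 2 and have noise tables within $\zeta$ of each other. Put $\Sigma=\varphi(\{l,\dots,k-1\})$ and choose $\alpha^*$ with $\theta_{t,l}(\alpha^*)=a$.

Call one of these genes a reporter if $\alpha_{g,t}$ is within $\zeta$ of $\alpha^*$, and each of its other affinities is within $\zeta$ of 0 or of 1, according as Definition 2 fixes that site at $0$ or at $k-1$. A reporter satisfies $F_g(x)=\varphi(\delta_t(x_t,\alpha^*))$ outside $O(1)$ slabs of width $\kappa\zeta$. This value lies in $\Sigma$ exactly when $x_t>a$, which gives the stated properties.

By (A2), the genes are reporters independently, each with probability at least $\zeta^\kappa$. Their expected number is thus at least $\zeta^{-2}\log n$. A Chernoff bound and a union bound over the $O(n/\zeta)$ pairs $(t,a)$ complete the proof. ∎

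### 3.3 Predicting each gene from the others

We average similar genes to obtain a list of features that contains an approximation to every half-space. This is the neighborhood smoothing idea of [19]. The list may also contain many meaningless features. We then fit each gene to the list by maximizing the consistency score used in [16]. The analysis of this fit is the standard one for bounded noise [12].

**Proposition 1** *One can compute functions $\tilde F_g:U\to\mathcal C$ such that, except with probability $1/(4n)$, $P(\tilde F_g\ne F_g)\le\rho$ for every gene $g$.*

**Proof:** Condition on the doses and affinities. For a given $\Sigma$, let $y_i(u)$ be the indicator of $e_i^u\in\Sigma$, and let $\nu_i(u)$ be its mean. By (A3), $\nu_i\ge\frac12+\varepsilon$ on $A_{i,\Sigma}$ and $\nu_i\le\frac12-\varepsilon$ elsewhere. Inner products are taken with respect to $P$. By Hoeffding's inequality, except with probability $1/(8n)$, both $\langle y_i,y_j\rangle$ and $\langle y_i,\nu_j\rangle$ are within $\zeta$ of $\langle\nu_i,\nu_j\rangle$, for all $\Sigma$ and all $i\ne j$.

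To predict $g$, set its measurements aside. For each $h\neq g$ and each $\Sigma$, define
$$L=\big\{i\notin\{g,h\}:\ |\langle y_i-y_h,y_j\rangle|\le\sqrt\zeta\ \text{ for all } j\notin\{g,h,i\}\big\}.$$
Let $\bar y$ be the average of $y_i$ over $L$, or 0 if $L$ is empty. We call $\{u:\bar y(u)>1/2\}$ a **feature**.

Suppose that $h$ is a reporter of $(t,a)$ and $\Sigma$ is the corresponding set. Every other reporter $h'$ has $\|\nu_h-\nu_{h'}\|_1=O(\zeta)$. So $L$ contains all the reporters other than $g$ and $h$, and $|L|\ge1/(2\zeta)$.

Write $\approx$ for equality up to $O(\sqrt\zeta)$. For $i\in L$, choose a reporter $h'\notin\{g,h,i\}$. Then
$$\langle y_i,\nu_h\rangle\approx\langle\nu_i,\nu_h\rangle\approx\langle y_i,y_{h'}\rangle\approx\langle y_h,y_{h'}\rangle\approx\|\nu_h\|_2^2 .$$
For distinct $i,j\in L$ it follows that
$$\langle y_i,y_j\rangle\approx\langle y_h,y_j\rangle\approx\langle\nu_h,\nu_j\rangle\approx\|\nu_h\|_2^2 .$$
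In the expansion of $\|\bar y-\nu_h\|_2^2$, the diagonal terms contribute $O(1/|L|)$. Hence $\|\bar y-\nu_h\|_2^2=O(\sqrt\zeta)$. By Markov's inequality, the feature is within $O(\sqrt\zeta/\varepsilon^2)$ of $A_{h,\Sigma}$, and so of $H_t(a)$.

Now consider all $\mathcal C$-valued functions $G$ of at most $(k-1)D$ features, and let $\tilde F_g$ be one that agrees with $e_g$ most often. Since $F_g$ is a function of at most $(k-1)D$ half-spaces, some candidate $G^*$ has $P(G^*\ne F_g)=O(\sqrt\zeta/\varepsilon^2)$.

The candidates are independent of the noise in $g$. Let $s(G)$ be the expected fraction of agreements between $G$ and $e_g$, over that noise. By (A3),
$$2\varepsilon\,P(G\ne F_g)\le s(F_g)-s(G)\le P(G\ne F_g).$$
There are $n^{O(1)}$ candidates in all. So, except with probability $1/(8n)$, each observed fraction is within $\zeta$ of its expectation. Then $s(\tilde F_g)\ge s(G^*)-2\zeta$, and $P(\tilde F_g\ne F_g)=O(\sqrt\zeta/\varepsilon^3)\le\rho$. ∎

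## 4 Recognizing single transcription factors

We now have the **estimated patterns** $\tilde A_{g,\Sigma}=\{u:\tilde F_g(u)\in\Sigma\}$. Each is within $\rho$ of the true pattern, and the family is closed under complement. Our next task is to pick out the half-spaces in this family without knowing any coordinates.

### 4.1 The test

The basic idea is that all patterns near a half-space should be nested with it. This is false as stated, since a site with an extreme threshold can both add and remove conditions in which some other dose is extreme. However, such conditions are covered by patterns of very small measure, and conditions in the interior are not. This lets the algorithm disregard them.

**Definition 4** *An estimated pattern is **thin** if its measure is at most $2\lambda$. A set of conditions is **negligible** if it can be covered, up to measure $\xi$, by at most $2D$ thin estimated patterns. Put $M=\lceil\xi^{-1}\log n\rceil$. An estimated pattern $\tilde A$ of gene $g$ is **certified** if it is*

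- ***balanced:** $\beta/2\le P(\tilde A)\le1-\beta/2$;*
- ***recurrent:** at least $M$ genes other than $g$ have an estimated pattern within $3\rho$ of $\tilde A$; and*
- ***nested:** for every estimated pattern $\tilde B$ within $d$ of $\tilde A$, at least one of $\tilde A\setminus\tilde B$ and $\tilde B\setminus\tilde A$ is negligible.*

The complement of a certified pattern is certified.

We shall use one geometric observation repeatedly. The thresholds of a site divide $(0,1)$ into intervals. The products of these intervals are the **cells** of the gene, and each of its patterns is a union of cells. An interval between two thresholds has length at least $1/\kappa$, so only the two end intervals can be shorter. Hence, for $r\le1/\kappa$,
$$\text{if } x_s\in[r,1-r]\text{ for all }s\in N(g),\text{ then the cell of }g\text{ containing }x\text{ has side }r. \tag{2}$$

### 4.2 Reporters pass the test

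**Proposition 2** *For every TF $t$ and every $a\in[\beta,1-\beta]$, some certified pattern is within $2\rho$ of $H_t(a)$.*

**Proof:** Put $H=H_t(a)$, and let $\tilde A=\tilde A_{g,\Sigma}$ for a reporter $g$ of $(t,a)$. It is within $2\rho$ of $H$, and is therefore balanced. The other reporters make it recurrent.

Let $\tilde B$ be within $d$ of $\tilde A$, and let $B$ be the corresponding true pattern, of a gene $h$. Then $\operatorname{dist}(B,H)\le2d<\lambda^\kappa/2$. By (1), $B\triangle H$ contains no box of side $\lambda$ on the coordinates $N(h)\cup\{t\}$. Put
$$I=\{x:x_s\in[\lambda,1-\lambda]\text{ for all }s\in N(h)\}.$$

Suppose that $x\in I\cap(B\setminus H)$. By (2), its cell has side $\lambda$, and the cell lies in $B$. Let $p<a$ be the lower end of the cell in coordinate $t$, where $p=0$ if $t\notin N(h)$. If $p\le a-\lambda$, the part of the cell with $x_t<p+\lambda$ would be a box of side $\lambda$ in $B\setminus H$. So $p$ is a threshold of the site $(t,h)$, and it lies in $(a-\lambda,a)$.

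In the same way, a point of $I\cap(H\setminus B)$ gives a threshold of $(t,h)$ in $(a,a+\lambda)$. The two thresholds cannot both exist, since $2\lambda<1/\kappa$.

Thus one of $B\setminus H$ and $H\setminus B$ misses $I$. It is covered by the at most $2D$ half-spaces $\{x_s\le\lambda\}$ and $\{x_s>1-\lambda\}$ with $s\in N(h)$. By Lemma 2 and Proposition 1, each of these is within $2\rho$ of an estimated pattern, which is then thin. These thin patterns cover the corresponding difference of $\tilde A$ and $\tilde B$ up to measure $O(\rho)\le\xi$. ∎

### 4.3 Only approximate half-spaces pass the test

The next lemma supplies the deformation. It concerns an arbitrary affinity vector, which need not be the one that the gene actually has.

**Lemma 3** *Let $B$ be the pattern of a gene $h$ for some set $\Sigma$ and some affinity vector $\alpha$. At least one of the following holds.*

*(i) $B$ is within $O(w)$ of the empty set, the whole space, or a half-space.*

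*(ii) There is a box of affinity vectors, of side $\eta$, each of which gives a pattern $B'$ as follows. We have $\operatorname{dist}(B,B')=O(\eta)$, and each of $B\setminus B'$ and $B'\setminus B$ contains a box of side $\eta/\kappa$ on the coordinates $N(h)$ whose intervals lie in $[w/3,1-w/3]$.*

**Proof:** Call a cell *large* if it has side $w$. The large cells form a contiguous subgrid, and by (2) they cover everything outside $2D$ slabs of width $w$. A *wall* is a pair of large cells that share a face and of which exactly one lies in $B$. The two cells are separated by a threshold of some TF. The wall is *rising* if the cell with the higher dose lies in $B$, and *falling* otherwise.

If there is no wall, then $B$ contains all large cells or none. If all walls belong to one TF $t$ and have one orientation, then membership of a large cell in $B$ is a monotone function of its $t$-interval alone. In both cases (i) holds.

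Otherwise there are two walls that belong to different TFs, or belong to the same TF and have opposite orientations. Raising an affinity lowers all thresholds of its site, so that $B$ gains at the site's rising walls and loses at its falling walls. Lowering the affinity does the reverse. We can therefore choose directions for the one or two affinities involved so that $B$ gains at the first wall and loses at the second.

Let these affinities move in the chosen directions by amounts in $[\eta,2\eta]$. They stay in $[0,1]$: the threshold at a wall lies in $[w,1-w]$, so by Definition 1 its affinity lies in $[w/\kappa,1-w/\kappa]$. Let each remaining affinity range over a subinterval of $[0,1]$ of length $\eta$ that contains its present value. This defines the box of affinity vectors. Every threshold moves by at most $2\kappa\eta$, and so $\operatorname{dist}(B,B')=O(\eta)$.

Consider either wall, with TF $t$ and threshold $p$. This threshold moves by at least $\eta/\kappa$. In coordinate $t$, take the open interval of length $\eta/\kappa$ next to $p$ on the side towards which $p$ moves. In each other coordinate of $N(h)$, take the middle third of the interval common to the two cells.

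All these intervals lie in $[w/3,1-w/3]$, and they are at distance at least $w/3>2\kappa\eta$ from all thresholds of their sites other than $p$. So $p$ is the only threshold that passes over the resulting box. The activities on the box change from those of one cell of the wall to those of the other. The box thus enters $B$ at the first wall and leaves $B$ at the second. ∎

The genes that resemble a given pattern are selected by their affinities, so we cannot treat those affinities as fresh randomness. We consider instead all the genes that *could* resemble it.

**Proposition 3** *Except with probability $1/(4n)$, every certified pattern is within $O(w)$ of a half-space.*

**Proof:** Fix the doses. Fix $g$ and $\Sigma$, condition on $\alpha_g$, and put $A=A_{g,\Sigma}$. Let $K$ be the set of genes $h\ne g$ which, for some affinity vector, have a pattern $B_h$ that is within $5\rho$ of $A$ and satisfies Lemma 3(ii). For each $h\in K$, fix such a $B_h$ and its box of affinity vectors.

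These choices do not depend on the actual affinities of the genes other than $g$. By (A2), if $|K|\ge M$, then some $h\in K$ has its actual affinity vector in its box, except with probability $\exp(-M\eta^\kappa)$. Summed over the $2^kn$ pairs $(g,\Sigma)$, this is at most $1/(4n)$. Assume that no such exception occurs.

Let $\tilde A$ be certified. Since it is recurrent, $M$ other genes have true patterns within $5\rho$ of $A$. If one of these satisfies Lemma 3(i), we are done, because a balanced pattern is not within $O(w)$ of the empty set or the whole space.

Otherwise $|K|\ge M$. Then some $h\in K$ has an actual pattern $B'$ that is related to $B_h$ as in Lemma 3(ii). Its estimate $\tilde B'$ is within $O(\eta)\le d$ of $\tilde A$. We show that neither difference between $\tilde A$ and $\tilde B'$ is negligible, which contradicts nestedness.

Let $X\subseteq B_h\setminus B'$ be the box given by the lemma, and take any collection of at most $2D$ thin estimated patterns. The corresponding true patterns have measure at most $3\lambda<(w/3)^\kappa/2$. By (1) and (2), none of them contains a point at which all its regulators have doses in $[w/3,1-w/3]$.

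Restrict $X$ to $[w/3,1-w/3]$ in the coordinates of all these regulators, of which there are at most $2D^2$. The result is a box of side $\eta/\kappa$ on at most $J$ coordinates, and it is disjoint from the true patterns just considered. By (1), the part of $\tilde A\setminus\tilde B'$ that the thin patterns leave uncovered has measure at least
$$(\eta/\kappa)^\kappa/2-O(\rho)>\xi .$$
The box in $B'\setminus B_h$ gives the same bound for $\tilde B'\setminus\tilde A$. ∎

## 5 Estimating the hidden variables

It remains to sort the certified patterns by TF and to read off the program.

**Proof of Theorem 1:** *The number of TFs.* Associate with each certified pattern a half-space as in Proposition 3. Since the pattern is balanced, the threshold lies in $[\beta/3,1-\beta/3]$. For certified patterns, write $\tilde A\sim\tilde B$ if
$$\min\{P(\tilde A\setminus\tilde B),\,P(\tilde B\setminus\tilde A)\}\le\sqrt w .$$

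If the two half-spaces have the same TF and direction, one contains the other, and the minimum is $O(w)$. Otherwise each of their differences contains a box of side $\beta/3$ on at most two coordinates. The minimum is then at least $(\beta/3)^\kappa/2-O(w)>\sqrt w$.

Hence $\sim$ is an equivalence relation. By Proposition 2 it has exactly $2|T|$ classes, which are paired by complementation. Keep one class from each pair. After reversing dose scales where necessary, the class kept for $t$ consists of approximations to sets $H_t(a)$.

*The doses.* For $j=1,\dots,1/\beta-1$, choose in this class a pattern $S_j$ whose measure is closest to $1-j\beta$. By Proposition 2 the discrepancy is $O(\rho)$. So the threshold associated with $S_j$ is $j\beta\pm O(w)$, and $\operatorname{dist}(S_j,H_t(j\beta))=O(w)$. Set
$$\hat x_t^u=\beta\left(\tfrac12+\#\{j:u\in S_j\}\right).$$
Outside a set of conditions of measure $O(w/\beta)\le\beta$, this is the midpoint of the grid interval of length $\beta$ that contains $x_t^u$. This proves (a).

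*The responses.* Enumerate the rules whose thresholds are multiples of $\beta$ in $[0,1]$. Say that a rule $G$ **fits** $g$ if $G(\hat x^u)\ne\tilde F_g(u)$ in at most $\tau|U|$ conditions. Let $\hat F_g$ be a fitting rule with smallest support, and let $\hat N(g)$ be the intersection of the supports of all fitting rules.

Clipping the thresholds of $F_g$ to $[0,1]$ and rounding them to the grid gives a rule with error $O(\beta)\le\tau$. So some fitting rule has support $N(g)$, and $\hat N(g)\subseteq N(g)$.

Let $G$ be any fitting rule. On the true doses, $P(G\ne F_g)\le\tau+D\beta+\rho\le2\tau$. The thresholds of $G$ and $F_g$ together divide at most $2D$ coordinates into fewer than $2k$ intervals each. Call an interval *short* if its length is less than $r=\varepsilon/(8kD)$. The short intervals have total length less than $\varepsilon/2$.

On a product of intervals that are not short, both functions are constant. By (1), the product has measure at least $r^\kappa/2>2\tau$, so the constants are equal. Treating the thresholds themselves as slabs of width zero, we obtain
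$$G=F_g\ \text{ outside a union of slabs of total width less than }\varepsilon/2. \tag{3}$$
This proves (c).

*The topology.* Let $t$ be $\varepsilon$-visible for $g$. In the two boxes of Definition 3, we can choose points that differ only in coordinate $t$ and avoid the slabs in (3). The rule $G$ takes different values at these points, so its support contains $t$. This holds for every fitting rule, and (b) follows.

*The logic.* Under the hypotheses of (d), every regulator is $\varepsilon$-visible. So $\hat N(g)=N(g)$, and this set is the support of $\hat F_g$.

Let $p$ be the true threshold of a regulator $t$. Since $f_g$ depends on $t$, there are two points on which $F_g$ differs, which avoid the slabs in (3), agree outside coordinate $t$, and have $t$-coordinates in $(p-\varepsilon/2,p)$ and $(p,p+\varepsilon/2)$. The threshold of $\hat F_g$ must separate them, so it is within $\varepsilon/2$ of $p$. Corresponding cells of $F_g$ and $\hat F_g$ therefore meet in a box of side $\varepsilon/2$. By (3), their table entries are equal.

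*The running time.* Computing the features for all genes takes $O(n^4|U|)$ time, and the fits in Proposition 1 take $O(n^{(k-1)D+1}|U|)$. Certification examines pairs of patterns together with collections of at most $2D$ thin patterns, and takes $O(n^{2D+2}|U|)$. Forming the classes and doses and testing the rules take $O(\beta^{-kD}n^{D+1}|U|)$. All of these are within the stated bound. ∎

## 6 Limits of inference

We finally show that, for fixed accuracy, the orders of $m$ and $|U|$ in Theorem 1 cannot be improved. All examples below have $k=2$, thresholds $1-\alpha$ and independent uniform doses.

**Proposition 4** *Let each gene copy the activity of a single site of uniform affinity, with no noise, and let every TF have exactly $m$ targets. As $n\to\infty$:*

*(i) If $m\le\frac12\log_2n$ and $|U|/\log n\to\infty$, every algorithm achieves (a) for $\varepsilon=1/20$ with probability $o(1)$.*

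*(ii) If $m=\sqrt n$ and $|U|\le\frac17\log_2n$, then for every algorithm there is a topology on which it achieves (b) for $\varepsilon=1/4$ with probability $o(1)$.*

**Proof:** (i) Except with probability $(1-2^{-m})^{n/m}=o(1)$, some TF $t$ has all its thresholds below $1/2$. With probability $1-o(1)$, at least $|U|/3$ conditions have $x_t>1/2$. Given the thresholds, the data and this set of conditions, those doses are independent and uniform on $(1/2,1)$.

A fixed profile estimates each of them to within $1/20$ with probability at most $1/5$. It therefore misses at least half of them, except with probability $e^{-\Omega(|U|)}$. A union bound over the at most $n$ returned profiles and their reversals proves the claim.

(ii) Choose the topology uniformly at random. By averaging, we may assume that the algorithm is deterministic. With probability $1-o(1)$, at least $n/3$ genes have thresholds in $[1/4,3/4]$, and a successful output must name their regulators.

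A fixed output that names the regulators of at least $n/3$ genes is correct, up to renaming, with probability at most
$$(\sqrt n)!\,\Big(\frac{3}{2\sqrt n}\Big)^{n/3}=2^{-(1/6-o(1))\,n\log_2n}.$$
There are at most $2^{n|U|}$ inputs, and so at most that many outputs. The total probability of success is $o(1)$. ∎

Our exponent of $n$ grows linearly with $D$. The reason to expect this comes from the **sparse noisy parity** problem. There one receives uniform vectors $z\in\{0,1\}^N$, each labeled by the parity of an unknown set of $D$ coordinates, with the label flipped with probability $1/4$. The task is to find the set. No algorithm with running time $N^{o(D)}$ is known (see [17]).

**Proposition 5** *Fix $D$, $k=2$, $\kappa=J$ and $\varepsilon=1/10$. Suppose that an algorithm has the recovery guarantees of Theorem 1 and runs in time $O(n^b|U|)$, where $b\ge1$. Then sparse noisy parity can be solved with probability $1-o(1)$ in time $N^b(\log N)^{O(1)}$.*

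**Proof:** Introduce a TF for each coordinate. Turn each example into a condition by setting $x_t=(z_t+v_t)/2$, with the $v_t$ independent and uniform on $(0,1)$. For every TF, simulate $m$ single-input genes with uniform affinities. Add one gene whose measurement is the label. Take $m$ and $|U|$ to be sufficiently large multiples of $\log N$.

The added gene is a noisy parity gene with all affinities equal to $1/2$. The distribution that takes this vector with probability $1/2$, and is otherwise uniform, satisfies (A2). The simulated data thus follow our model conditioned on an event of probability $1/2$, and the algorithm succeeds with probability at least $1-2/n$.

By (d), it returns the regulators of the added gene. We undo the renaming by comparing their profiles with the simulated doses. By (a), a profile that matched two TFs would force their doses, possibly after a reversal, to agree within $1/5$ in at least $4/5$ of the conditions. Such agreement has probability less than $2/5$ in each condition, so Hoeffding's inequality excludes it for all pairs with probability $1-o(1)$. ∎

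Two questions remain open. One is how small the constant $C$ can be made. The other is whether the topology can still be found efficiently when affinities are only slightly perturbed, as in smoothed analysis [14]. Reporters need not exist in that setting, and by Section 2.4 the doses cannot always be recovered.

## References

[1] S. Arora, R. Ge, and A. Moitra. Learning topic models: going beyond SVD. In *Proc. FOCS*, 2012.

[2] V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien, and P. Vincent. On the identifiability of quantized factors. In *Proc. CLeaR*, 2024. arXiv:2306.16334.

[3] W. Ding, P. Ishwar, and V. Saligrama. Most large topic models are approximately separable. In *Proc. Information Theory and Applications Workshop*, 2015.

[4] L. Guttman. A basis for scaling qualitative data. *American Sociological Review*, 9:139–150, 1944.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

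[6] A. T. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In *Proc. FOCS*, 2009.

[7] D. S. Kim and Q. Zhou. Identification of nonlinear and dependent latent factor structure through clique search. arXiv:2609.32926, 2026.

[8] B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Learning latent causal graphs via mixture oracles. In *Proc. NeurIPS*, 2021. arXiv:2106.15563.

[9] S. Lee and Y. Gu. On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410, 2025.

[10] J. C. Liao et al. Network component analysis: reconstruction of regulatory signals in biological systems. *PNAS*, 100:15522–15527, 2003.

[11] M. Lin and G. Xu. Characterizing identifiability in Boolean factor models. arXiv:2610.02682, 2026.

[12] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34:2326–2366, 2006.

[13] G. E. Moran, D. Sridhar, Y. Wang, and D. M. Blei. Identifiable deep generative models via sparse decoding. *Transactions on Machine Learning Research*, 2022.

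[14] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

[15] A. Tanay. Extensive low-affinity transcriptional interactions in the yeast genome. *Genome Research*, 16:962–972, 2006.

[16] A. Tanay and R. Shamir. Multi-level modeling and inference of transcription regulation. *Journal of Computational Biology*, 11:357–375, 2004.

[17] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2), 2015.

[18] W. Zhang, Y. Wang, and Y. Gu. Discrete causal representation learning. arXiv:2603.25017, 2026.

[19] Y. Zhang, E. Levina, and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104:771–783, 2017.
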